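# The Zariski closure of the central path of a barrier for the matrix cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz and Oliveira introduced the barrier $\mathrm{Tr}[(2X-I)(\ln X-\ln(I-X))]$ for semidefinite problems with the constraint $0\preceq X\preceq I$. We ask which polynomial equations its central path satisfies. For every strictly feasible problem with a nonconstant objective, we give an exact formula for the dimension of the Zariski closure of the path, and we bound its degree in terms of the matrix size alone. On any such feasible set, and for all objectives outside an algebraic hypersurface, the closure has the dimension of the set of feasible spectra and contains the central path of every differentiable, strictly convex, orthogonally invariant barrier. For the graph partitioning relaxation with trace $k\neq n/2$, the same holds for every connected graph with simple adjacency spectrum. We also show that the parametrized path is not semi-analytic at its limit.

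**Keywords.** Central path, barrier function, semidefinite optimization, Zariski closure, Ax–Schanuel theorem.

## 1. Introduction

The central path of the logarithmic barrier lies on an algebraic curve. Its equations and degree were found by De Loera *et al.* [4] for linear optimization, and its degree in semidefinite optimization was studied by Hoşten *et al.* [10] and by Basu and Mohammad-Nezhad [3]. The entropic path of a linear problem with rational data is also algebraic, see Sturmfels *et al.* [17].

For the class of problems
$$\min\{C\bullet X:\ \mathcal AX=b,\ 0\preceq X\preceq I\},$$
Papa Quiroz and Oliveira [13] proposed the barrier
$$B(X)=\mathrm{Tr}[(2X-I)(\ln X-\ln(I-X))],$$
and treated its central path as a semi-analytic curve. This barrier is a sum of the two classical choices. Indeed $B=L+2E$, where
$$L(X)=-\ln\det X-\ln\det(I-X),\qquad E(X)=\mathrm{Tr}[X\ln X+(I-X)\ln(I-X)].$$
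We ask which polynomials vanish on the central path of $B$, that is, what its Zariski closure $V$ is. We assume that the problem is strictly feasible and that the objective is not constant on the feasible set. The answer has three parts.

* For every such problem, $\dim V$ is the rank of an explicit family of matrices (Theorem 4.1). Moreover, $V$ is the closure of a projection of one component of an explicit polynomial system, and its degree is bounded in terms of $n$ (Theorem 4.2).
* For a fixed feasible set and all $C$ outside an algebraic hypersurface, $\dim V$ is the dimension of the set of feasible spectra. A polynomial that vanishes on this one path then vanishes on the central path of every differentiable, strictly convex, orthogonally invariant barrier (Theorem 4.3).
* If the trace is fixed and a multiple of the identity is strictly feasible, an explicit condition on the eigenvalues of the projected objective gives this last property (Theorem 4.4).

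For example, in a linear problem over a hypercube with rational data, the paths of $L$ and $E$ are algebraic curves. For a generic objective, the path of $L+2E$ is Zariski dense in the whole feasible polytope.

The closest earlier work concerns Gibbs varieties. Pavlov *et al.* [15] use the theorem of Ax [1] to study the Zariski closure of the exponential of an affine space of matrices, and Pavlov [14] gives a dimension formula for linear spaces. We take the idea of using that theorem from them. An entropic path is only a curve inside such an exponential, so their results bound its closure from above. They do not apply to $B$, whose optimality conditions contain both $X^{-1}$ and $\ln X$. The main new point is that the positivity of the Hessian turns the inequality of Ax into an equality along a central path.

Sections 1.1 and 1.2 contain the notation and the quoted results. Section 2 states the problem and the assumptions, and Section 3 lists examples. The closure is determined in Section 4, where we also show that the curve selection argument of [13] cannot be applied. Section 5 draws two consequences for the proximal point sequence.

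### 1.1. Preliminaries and notation

The space $\mathcal S^n$ of real symmetric matrices has dimension $N=n(n+1)/2$ and inner product $X\bullet Y=\mathrm{Tr}(XY)$. The vector of ordered eigenvalues of $X$ is $\lambda(X)$. Write $X=\sum_{i=1}^s x_iP_i$, with distinct eigenvalues $x_i$ and eigenprojections $P_i$ of rank $n_i$, and put
$$\mathcal R(X)=\mathrm{span}\{I,X,\dots,X^{n-1}\}=\mathrm{span}\{P_1,\dots,P_s\}.$$
For an analytic scalar function $f$, the map $f(X)=\sum f(x_i)P_i$ is analytic, with derivative
$$Df(X)[H]=\sum_{i,j}f^{[1]}(x_i,x_j)\,P_iHP_j. \tag{1.1}$$
Here $f^{[1]}$ is the divided difference, and $f^{[1]}(x,x)=f'(x)$. If $f'>0$ on an interval containing the spectrum, this operator is positive definite. Scalar functions act on vectors coordinatewise.

For $Y$ near $X$, let $P_i(Y)$ be the spectral projection for the eigenvalues of $Y$ near $x_i$, and let $x_i(Y)=P_i(Y)\bullet Y/n_i$ be their mean. Both are analytic, and the gradient of $x_i(\cdot)$ at $X$ is $P_i/n_i$.

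By Rellich's theorem [11, Section II.6], an analytic curve in $\mathcal S^n$ can be written as $\sum_{i=1}^s x_i(t)P_i(t)$. The $x_i$ are pairwise different analytic functions, and the $P_i$ are nonzero analytic orthogonal projections with sum $I$. We call $t$ *regular* if the numbers $x_i(t)$ are distinct. This excludes only a discrete set.

Zariski closures are taken in complex affine space. The closure of a real analytic curve is irreducible, and its dimension is the transcendence degree over $\mathbb R$ of the field generated by the coordinates. Outside a discrete set of parameters, the curve passes through smooth points of its closure. Near such a point the real points of the closure form a manifold of the same dimension.

### 1.2. Basic facts on transcendence and definable sets

**Lemma 1.1** (Ax [1]). *Let $u_1,\dots,u_r$, $r\ge1$, be real analytic functions on an interval. If no nontrivial rational combination of them is constant, then $\mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.*

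We compute transcendence degrees with derivations. If $K$ is a finitely generated extension of $\mathbb R$, the $\mathbb R$-derivations $\delta:K\to K$ form a $K$-vector space $\mathrm{Der}\,K$ of dimension $\mathrm{trdeg}\,K$. For a tuple $f$ of elements of $K$, the space $\{\delta f:\delta\in\mathrm{Der}\,K\}$ has dimension $\mathrm{trdeg}\,\mathbb R(f)$.

A set is *definable* if it is described by a first-order formula over the reals with $+,\cdot,<,\exp$ and real constants.

**Lemma 1.2** (Wilkie [18]; see also [5]). *A definable subset of $\mathbb R$ is a finite union of points and intervals, and in a definable family their number is bounded. In particular, a countable definable set is finite, and a bounded definable function on $(0,\infty)$ has a limit at infinity.*

**Lemma 1.3** (Baker [2, Theorem 2.2]). *A linear combination of logarithms of algebraic numbers, with algebraic coefficients, is zero or transcendental.*

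## 2. Definition of the problem and assumptions

Let $\mathcal AX=(A_i\bullet X)_{i=1}^m$, where $m\ge0$. We put
$$\mathcal E=\{X:\mathcal AX=b\},\qquad \mathcal P=\{X\in\mathcal E:0\preceq X\preceq I\},\qquad \mathcal P^0=\{X\in\mathcal E:0\prec X\prec I\}.$$
Let $\pi$ be the orthogonal projection onto $\mathcal N=\ker\mathcal A$. The problem is to minimize $C\bullet X$ on $\mathcal P$.

**Assumptions:**

1. $\mathcal P^0\ne\emptyset$.
2. The matrices $A_i$ are linearly independent.
3. $\pi C\neq0$, that is, the objective is not constant on $\mathcal P$.

We treat the functions $F_\alpha=E+\alpha L$, $\alpha\ge0$, together. Thus $B=2F_{1/2}$, and $\alpha=0$ is entropic regularization. The gradient of $F_\alpha$ is $g(X)$, where
$$g=\ell+\alpha\rho,\qquad \ell(x)=\ln\frac{x}{1-x},\qquad \rho(x)=\frac1{1-x}-\frac1x .$$
Note that $\ell'\ge4$ and $\rho'>0$ on $(0,1)$.

**Lemma 2.1.** *Let $f:(0,1)\to\mathbb R$ be analytic and onto, with $f'>0$. Then $X\mapsto\pi f(X)$ is an analytic diffeomorphism from $\mathcal P^0$ onto $\mathcal N$.*

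*Proof.* By (1.1) the derivative is positive definite on $\mathcal N$. As $\mathcal P^0$ is convex, the map is an injective local diffeomorphism. Fix $\bar X\in\mathcal P^0$. For an orthonormal eigenbasis $v_j$ of $X$,
$$\pi f(X)\bullet(X-\bar X)=\sum_j f(\lambda_j)\,(\lambda_j-v_j^\top\bar Xv_j).$$
The numbers $v_j^\top\bar Xv_j$ stay in a compact subset of $(0,1)$. So each term is bounded below, and tends to $+\infty$ if $\lambda_j$ tends to $0$ or $1$. Hence the map is proper, and therefore onto. □

The *central path* is the analytic curve $X(t)\in\mathcal P^0$, $t\in\mathbb R$, defined by
$$\pi\big(tC+g(X(t))\big)=0. \tag{2.1}$$
For $B$, the parameter of [13] is $\mu=1/(2t)$. We denote the Zariski closure of the path by $V$. By analyticity, every arc of the path has the same closure.

By a *spectral function* we mean a differentiable, strictly convex function $G$ on $\{0\prec X\prec I\}$ with $G(QXQ^\top)=G(X)$ for all orthogonal $Q$. Its central path is the set of minimizers of $tC\bullet X+G(X)$ on $\mathcal P^0$, for $t\geq0$.

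Finally, let $d=\dim\lambda(\mathcal P)$ be the dimension of the semialgebraic set of feasible spectra. The power sums $\mathrm{Tr}X^j$, $1\le j\le n$, determine the spectrum, and their gradients on $\mathcal E$ are $j\,\pi X^{j-1}$. Therefore
$$d=\max_{X\in\mathcal E}\dim\pi\mathcal R(X). \tag{2.2}$$

## 3. Examples

**Example 1.** Linear problems over the hypercube. If $\mathcal E$ consists of diagonal matrices, then $\lambda$ is finite-to-one on $\mathcal P$, so $d=\dim\mathcal P$.

**Example 2.** Sums of extreme eigenvalues. The only equation is $\mathrm{Tr}X=k$, with $0<k<n$. Here $d=n-1$.

**Example 3.** Graph partitioning. The equations are $X_{ii}=k/n$, with $0<k<n$, and $\pi C$ is the off-diagonal part of $C$. By Horn's theorem [9], every spectrum in $[0,1]^n$ with sum $k$ is feasible. Thus $d=n-1$, while $\dim\mathcal P=n(n-1)/2$.

**Example 4.** The whole matrix cube. Here $m=0$ and $d=n$.

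## 4. The Zariski closure of the central path

We first lift the path to a solution of a polynomial system, and compare the tangent space of that system with the bound of Ax. We then determine the closure for generic objectives and for the examples above.

### 4.1. A polynomial system for the path

Write $X(t)=\sum_{i=1}^s x_i(t)P_i(t)$ as in Rellich's theorem, and put $u_i=\ell(x_i)$. Define
$$\Lambda=\{\kappa\in\mathbb Z^s:\ \kappa\cdot u(t)\text{ is constant}\},\qquad T=\Lambda^\perp\subset\mathbb R^s,\qquad r=\dim T,$$
$$\mathcal W_t=\pi\Big(\mathbb RC+\Big\{\sum_i\tau_iP_i(t):\tau\in T\Big\}\Big).$$
Let $\mathcal H=Dg(X(t))$, and regard $\pi\mathcal H$ as a positive definite operator on $\mathcal N$. From (2.1),
$$\frac{d}{dt}F_\alpha(X(t))=t\,\pi C\bullet(\pi\mathcal H)^{-1}\pi C>0\qquad(t>0).$$
So the eigenvalues are not all constant, and $r\geq1$.

Consider the following system in the unknowns $t$, $X,P_i\in\mathcal S^n$ and $x,\tau,\gamma\in\mathbb R^s$:
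$$\mathcal AX=b,\qquad X=\sum_i x_iP_i,\qquad P_iP_j=\delta_{ij}P_i,\qquad \sum_iP_i=I, \tag{4.1}$$
$$(\gamma_i-\tau_i)\,x_i(1-x_i)=\alpha(2x_i-1),\qquad \pi\Big(tC+\sum_i\gamma_iP_i\Big)=0, \tag{4.2}$$
$$\tau\in u(0)+T. \tag{4.3}$$
The first equation of (4.2) says that $\gamma_i=\tau_i+\alpha\rho(x_i)$. Hence the path gives a solution with $\tau=u$ and $\gamma=g(x)$. We call it the *lifted path*, and denote its Zariski closure by $\widetilde V$.

**Lemma 4.1.** *Let $t$ be regular, and consider a real solution, written with dots, of the linearization of (4.1)–(4.2) at the corresponding point of the lifted path. Put $\dot\omega_i=\dot\tau_i-\ell'(x_i)\dot x_i$. Then $\dot X\in\mathcal N$ and*
$$\pi\mathcal H[\dot X]=-\pi\Big(\dot t\,C+\sum_i\dot\omega_iP_i\Big). \tag{4.4}$$
*The solution is zero in each of the following cases:*

i. *$\dot t=0$ and $\dot\omega=0$;*

ii. *$\alpha>0$, $\dot t=0$ and $\dot\tau=0$.*

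*Proof.* Put $\Gamma=\sum\gamma_iP_i$. Linearize $XP_j=x_jP_j$ and $\Gamma P_j=\gamma_jP_j$, and multiply on the left by $P_i$:
$$P_i\dot XP_j=(x_j-x_i)P_i\dot P_j+\delta_{ij}\dot x_iP_i,\qquad P_i\dot\Gamma P_j=(\gamma_j-\gamma_i)P_i\dot P_j+\delta_{ij}\dot\gamma_iP_i. \tag{4.5}$$
We have $\gamma_i=g(x_i)$ and $\dot\gamma_i=\dot\tau_i+\alpha\rho'(x_i)\dot x_i=g'(x_i)\dot x_i+\dot\omega_i$. Thus $\dot\Gamma=\mathcal H[\dot X]+\sum\dot\omega_iP_i$, which gives (4.4).

If $\dot t=0$, then $\dot X\bullet\dot\Gamma=0$, that is,
$$\sum_{i\ne j}g^{[1]}(x_i,x_j)\|P_i\dot XP_j\|_F^2+\sum_i n_i\dot\gamma_i\dot x_i=0 .$$
In case i we have $\dot\gamma_i=g'(x_i)\dot x_i$, and in case ii we have $\dot\gamma_i=\alpha\rho'(x_i)\dot x_i$. In both cases $\dot x$, $\dot X$, $\dot\gamma$ and $\dot\tau$ vanish. By (4.5), $P_i\dot P_j=0$ for $i\neq j$. Since $\sum_j\dot P_j=0$, also $P_i\dot P_i=0$. Hence every $\dot P_j$ is zero. □

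### 4.2. The dimension of the closure

**Theorem 4.1.** *For every $\alpha\ge0$,*
$$\dim\widetilde V=r+1\qquad\text{and}\qquad \dim V=\max_t\dim\mathcal W_t .$$

*Proof.* Let $K$ be the field of meromorphic functions generated over $\mathbb R$ by the coordinates of the lifted path. It contains $u_i$ and $e^{u_i}=x_i/(1-x_i)$. Some $r$ of the $u_i$ have no nontrivial constant rational combination, so Lemma 1.1 gives $\mathrm{trdeg}\,K\ge r+1$.

Let $\delta\in\mathrm{Der}\,K$. Applying $\delta$ to (4.1)–(4.2) gives a solution of the linearized system with entries in $K$. It can be evaluated at every $t$ outside a discrete set, so Lemma 4.1 applies to it.

For $\kappa\in\Lambda$, both $\kappa\cdot u$ and $\prod_i(x_i/(1-x_i))^{\kappa_i}$ are constants. Hence $\kappa\cdot\delta u=0$ and $\sum\kappa_i\ell'(x_i)\delta x_i=0$. We therefore have a $K$-linear map
$$\mathrm{Der}\,K\to K\oplus(T\otimes K),\qquad \delta\mapsto\big(\delta t,\ (\delta u_i-\ell'(x_i)\delta x_i)_i\big).$$
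It is injective by Lemma 4.1.i. Its target has dimension $r+1$, and its source has dimension at least $r+1$. So it is bijective, and $\dim\widetilde V=\mathrm{trdeg}\,K=r+1$.

By (4.4) and surjectivity,
$$\{\pi\mathcal H[\delta X]:\delta\in\mathrm{Der}\,K\}=\pi\Big(KC+\Big\{\sum_i\tau_iP_i:\tau\in T\otimes K\Big\}\Big). \tag{4.6}$$
The operator $\pi\mathcal H$ has entries in $K$ and is invertible. So the left side has dimension $\mathrm{trdeg}\,\mathbb R(X)=\dim V$. The right side has dimension $\max_t\dim\mathcal W_t$. □

It follows that certain perturbations of the path stay in $V$.

**Corollary 4.1.** *Let $t_0$ lie outside a certain discrete set. For $(t,\omega)\in\mathbb R\times T$ near $(t_0,0)$, the unique solution $X\in\mathcal E$ near $X(t_0)$ of*
$$\pi\Big(tC+g(X)+\sum_i\omega_iP_i(X)\Big)=0 \tag{4.7}$$
*belongs to $V$ and satisfies*
$$X=\sum_ix_i(X)P_i(X),\qquad \ell(x(X))\in u(0)+T. \tag{4.8}$$

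*Proof.* Existence and uniqueness follow from the implicit function theorem. Take a regular $t_0$ at which the lifted path passes through a smooth point of $\widetilde V$. The nearby real points of $\widetilde V$ form a manifold of dimension $r+1$.

On this manifold, (4.1)–(4.3) hold and the products $\prod(x_i/(1-x_i))^{\kappa_i}$, $\kappa\in\Lambda$, are constant. So (4.8) holds, the vector $\omega=\tau-\ell(x)$ lies in $T$, and (4.2) becomes (4.7). By Lemma 4.1.i, the map $(t,\omega)$ from this manifold to $\mathbb R\times T$ has injective derivative at the chosen point. It is therefore a local diffeomorphism. □

### 4.3. The effect of the logarithmic term

The next theorem fails for $\alpha=0$, see Remark 4.1. Its last part uses a uniformity argument of the kind given by Kirby and Zilber [12].

**Theorem 4.2.** *Let $\alpha>0$.*

i. *$T$ is the real span of the vectors $u(t)-u(t')$. Thus every real affine relation among the $u_i$ is a consequence of relations $\kappa\cdot u=\mathrm{const}$ with $\kappa$ integer.*

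ii. *$\widetilde V$ is an irreducible component of the complex solution set of (4.1)–(4.3), and $\deg V\le3^{(n+1)N+3n+1}$.*

iii. *For each $n$, only finitely many lattices $\Lambda$ occur as $\alpha>0$, $\mathcal A$, $b$ and $C$ vary.*

*Proof.* Let $T_0\subset T$ be the real span in i. The map $\delta\mapsto(\delta t,\delta u)$ sends $\mathrm{Der}\,K$ into $K\oplus(T_0\otimes K)$, and it is injective by Lemma 4.1.ii. So $r+1\le\dim T_0+1$, which proves i.

By Lemma 4.1.ii, the linearization of (4.1)–(4.3) at a regular point of the lifted path has a solution space of dimension at most $r+1$. Every component through that point thus has dimension at most $r+1=\dim\widetilde V$. Hence $\widetilde V$ is a component. The equations have degree at most 3, and there are at most $(n+1)N+3n+1$ unknowns. The degree bound follows from the Bézout inequality, since linear projection does not increase the degree [8].

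For iii, note that $X(t)$ is a definable function of $t$ and the data. Take an open interval on which the number of distinct eigenvalues of $X(t)$ is constant, and list them increasingly. They are the $x_i$ in some fixed order. By i and analyticity, the differences of the values of $u$ on that interval span $T$, up to this permutation of coordinates.

So the orthogonal projections onto all these subspaces, as the data and the interval vary, form a definable set. It is countable, because each $T$ is rational. By Lemma 1.2 it is finite, and $\Lambda=T^\perp\cap\mathbb Z^s$. □

### 4.4. Closures of maximal dimension

Put $e=\max_t\dim\pi\mathcal R(X(t))$. For regular $t\neq0$, equation (2.1) gives $\pi C\in\pi\mathcal R(X(t))$, so $\mathcal W_t\subset\pi\mathcal R(X(t))$. Hence
$$\dim V\le e\le d,\qquad \dim\pi\big(\mathbb RC+\mathcal R(X)\big)\le e\quad\text{on }V. \tag{4.9}$$
The second statement holds because it is the vanishing of minors that vanish on the path.

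**Proposition 4.1.** *If $\dim V=e$, then $V$ contains the central path of every spectral function.*

*Proof.* Let $\hat X=\sum\hat x_i\hat P_i$ lie on the central path of a spectral function $G$, with parameter $\hat t$. We first replace $G$ by an analytic trace function.

The matrix $\nabla G(\hat X)$ commutes with every orthogonal matrix that commutes with $\hat X$. So it equals $\sum\beta_i\hat P_i$ for some scalars $\beta_i$. Let $Q$ exchange two unit eigenvectors belonging to $\hat x_i\ne\hat x_j$, and fix their orthogonal complement. Strict monotonicity of $\nabla G$, applied to $\hat X$ and $Q\hat XQ^\top$, gives $(\beta_i-\beta_j)(\hat x_i-\hat x_j)>0$.

For small $\epsilon>0$, the numbers $\beta_i-\epsilon g(\hat x_i)$ still increase strictly with $\hat x_i$. So they are interpolated by a polynomial $p$ with $p'>0$ on $[0,1]$. To obtain $p$, approximate a smooth interpolant with positive derivative in the $C^1$ norm, and correct the values by Lagrange interpolation. Put
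$$g_\theta=(1-\theta)g+\theta(\epsilon g+p),\qquad0\le\theta\le1 .$$
By Lemma 2.1 and the implicit function theorem, $\pi(tC+g_\theta(X))=0$ has a unique solution $X_\theta(t)\in\mathcal P^0$, analytic in $(\theta,t)$. We have $X_0(t)=X(t)$ and $X_1(\hat t)=\hat X$.

Choose $t_0$ such that $X(t_0)$ is a smooth point of $V$ and $\dim\pi\mathcal R(X(t_0))=e$. The nearby real points of $V$ form a manifold of dimension $e$. By (4.9), the spaces $\pi\mathcal R(X)$ form a vector bundle of rank $e$ over this manifold, and they contain $\pi C$. So $X\mapsto\pi(tC+g_\theta(X))$ is a section of that bundle.

For $(\theta,t)=(0,t_0)$ the section vanishes at $X(t_0)$. Its derivative there is a restriction of $\pi\mathcal H$, so it is injective, and hence bijective onto the fibre. The zero therefore persists for $(\theta,t)$ near $(0,t_0)$, which means that $X_\theta(t)\in V$. By analytic continuation, every polynomial vanishing on $V$ vanishes at $X_\theta(t)$ for all $(\theta,t)$. In particular $\hat X\in V$. □

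**Proposition 4.2.** *Suppose that $\dim V=d$.*

i. *A symmetric polynomial in the eigenvalues that vanishes on the path vanishes on $\mathcal P$.*

ii. *Let $t_0>0$ satisfy $\dim\pi\mathcal R(X(t_0))=d$, which excludes a discrete set. Near $X(t_0)$, the real points of $V$ are exactly the $X\in\mathcal E$ with $\pi C\in\pi\mathcal R(X)$.*

By the constant rank theorem, the condition in ii says that $X$ is a critical point of the objective among the feasible matrices with the same spectrum.

*Proof.* The right side of (4.6) is now the $K$-span of the matrices $\pi X^{j-1}$. Suppose that $\delta\,\mathrm{Tr}X^j=jX^{j-1}\bullet\delta X$ vanishes for $j=1,\dots,n$. Then $\delta X\bullet\mathcal H[\delta X]=0$, so $\delta X=0$. Hence the power sums along the path have transcendence degree $d$. The image of $\mathcal E$ under the power sums has an irreducible closure of dimension $d$. The two closures are therefore equal, which proves i.

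In ii, one inclusion follows from (4.9). Conversely, let $X\in\mathcal E$ be near $X(t_0)$, with $\pi C\in\pi\mathcal R(X)$. Then $\pi(t_0C+g(X))$ is a small element of $\pi\mathcal R(X)$. This space has constant dimension near $X(t_0)$. So $\pi(t_0C+g(X)+p'(X))=0$ for a polynomial $p$ of degree at most $n$ with small coefficients. Since $g'\ge4$, the function $F_\alpha+\mathrm{Tr}\,p(\cdot)$ is a spectral function. Thus $X\in V$ by Proposition 4.1. □

### 4.5. Generic objectives

No genericity is required of $\mathcal A$ or $b$ in the next theorem.

**Theorem 4.3.** *Fix $\mathcal A$, $b$ with $\mathcal N\neq0$, and fix $\alpha>0$. There is a nonzero polynomial $\phi$ on $\mathcal S^n$ such that $\phi(C)\neq0$ implies*
$$\dim V=\dim\lambda(\mathcal P).$$
*For these $C$, the variety $V$ contains the central path of every spectral function, and the conclusions of Proposition 4.2 hold. For $\alpha=0$ the same is true for $C$ outside a countable union of algebraic hypersurfaces.*

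*Proof.* Call a subset of $\mathcal E$ *thin* if it lies in the zero set of a polynomial $q$ that does not vanish identically on $\mathcal E$.

By Lemma 2.1, $X(t)=\Psi(-t\pi C)$, where $\Psi:\mathcal N\to\mathcal P^0$ is an analytic diffeomorphism independent of $C$. Let $\tilde q$ be the lowest nonzero homogeneous term in the Taylor series of $q\circ\Psi$ at $0$. If $\tilde q(-\pi C)\ne0$, then $q(X(t))\not\equiv0$. Thus, for $C$ outside a hypersurface, the path meets a given thin set only for a discrete set of parameters.

Let $\bar s$ be the largest number of distinct eigenvalues of a matrix in $\mathcal E$. Let $\Omega$ be the set of $X\in\mathcal P^0$ with $\bar s$ distinct eigenvalues and $\dim\pi\mathcal R(X)=d$. It is relatively open, and $\mathcal P^0\setminus\Omega$ is thin. On $\Omega$, the distinct eigenvalues $\xi_1<\dots<\xi_{\bar s}$ are analytic and semialgebraic functions.

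For $\kappa\in\mathbb Z^{\bar s}$, put $h_\kappa=\sum\kappa_i\ell(\xi_i)$. Let $\Xi_\kappa$ be the finite set of all numbers $\sum\kappa_i\ell(\zeta_i)$, where each $\zeta_i$ is an eigenvalue of $X(0)=\Psi(0)$. This set does not depend on $C$. Define
$$\Sigma_\kappa=\{X\in\Omega:\ h_\kappa(X)\in\Xi_\kappa,\ \ dh_\kappa(X)\neq0\}.$$
This set is semialgebraic, because $e^{h_\kappa}$ is. It is also empty or a smooth hypersurface of $\mathcal E$, so it is thin.

If $\alpha>0$, Theorem 4.2.iii gives a finite set $\mathcal K\subset\mathbb Z^{\bar s}$ containing generators of every lattice $\Lambda$ that can occur with $s=\bar s$, for any labelling. If $\alpha=0$, take $\mathcal K=\mathbb Z^{\bar s}$. Exclude the objectives with $\pi C=0$, and the hypersurfaces attached to $\mathcal P^0\setminus\Omega$ and to the sets $\Sigma_\kappa$, $\kappa\in\mathcal K$.

For any remaining $C$, choose an interval on which $X(t)\in\Omega$. Then $s=\bar s$, and we may label the eigenvalues so that $x_i=\xi_i(X(t))$ there. For $\kappa\in\Lambda\cap\mathcal K$,
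$$h_\kappa(X(t))=\kappa\cdot u(t)=\kappa\cdot u(0)\in\Xi_\kappa .$$
Since $X(t)\notin\Sigma_\kappa$ outside a discrete set, $dh_\kappa$ vanishes along the arc. By linearity in $\kappa$,
$$\pi\Big(\sum_i\kappa_i\frac{\ell'(x_i)}{n_i}P_i\Big)=0\qquad\text{for all }\kappa\in T^\perp .$$
The matrix $D=\mathrm{diag}(\ell'(x_i)/n_i)$ is positive definite, so $\mathbb R^s=T\oplus DT^\perp$. It follows that $\mathcal W_t\supset\pi\mathcal R(X(t))$ on the arc. By Theorem 4.1 and (4.9), $\dim V=e=d$. Propositions 4.1 and 4.2 give the other statements. □

In Example 1 we have $d=\dim\mathcal E$, so the path of a generic objective is Zariski dense in $\mathcal E$. For $\alpha>0$, such objectives include a dense set of rational ones.

### 4.6. Problems centered at a multiple of the identity

In Examples 2, 3 and 4 the path starts at a scalar matrix. We use this to replace genericity by an explicit condition. Throughout this subsection $\alpha>0$ and $X(0)=cI$, so that $g(c)\pi I=0$.

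For $f\in\{\ell,\rho,g\}$ write
$$\frac{f(c+y)-f(c)}{f'(c)}=\sum_{j\ge1}f_jy^j,\qquad f_1=1 .$$

**Lemma 4.2.** *Let $j\ge2$. If $c=1/2$ and $j$ is even, then $\ell_j=g_j=0$. Otherwise $g_j\neq0$ and $0<\ell_j/g_j<1$.*

*Proof.* With $v=1/(1-c)$ and $w=1/c$,
$$\ell_j=\frac{v^j-(-w)^j}{j\,(v+w)},\qquad \rho_j=\frac{v^{j+1}+(-w)^{j+1}}{v^2+w^2}.$$
Both vanish if $c=1/2$ and $j$ is even. Otherwise put $M=\max(v,w)$. The quotient of the two numerators lies in $(0,2/M)$, and $(v^2+w^2)/(v+w)\le M$. So $0<\ell_j/\rho_j<2/j\le1$. Finally, $g_j$ is a strict convex combination of $\ell_j$ and $\rho_j$. □

Put $Z=-\pi C$. Since $X'(0)=Z/g'(c)$, we have $Z=\sum z_iP_i(0)$ with $z_i=g'(c)x_i'(0)$. In particular $z\in T$, as $z$ is a multiple of $u'(0)$.

**Proposition 4.3.** *Suppose that $z_1,\dots,z_s$ are distinct. If $c\ne1/2$, then $z^j\in T$ for every $j\ge1$. If $c=1/2$, the same holds for odd $j$.*

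*Proof.* Identify $\tau\in\mathbb R^s$ with $\sum\tau_iP_i(0)\in\mathcal R(Z)$. Let $\Delta$ be the orthogonal projection of $\mathcal S^n$ onto $\mathcal R(Z)$, and let
$$\mathcal O[H]=\sum_{i\ne j}P_i(0)HP_j(0).$$

We rescale (4.7) by $X=cI+\sigma Y$, $t=g'(c)\sigma\hat t$ and $\omega=g'(c)\sigma\hat\omega$. It becomes
$$\pi\Big(\sum_{j\ge1}g_j\sigma^{j-1}Y^j-\hat tZ+\sum_i\hat\omega_iP_i(Y)\Big)=0,\qquad Y\in\mathcal N. \tag{4.10}$$
At $(\sigma,\hat t,\hat\omega)=(0,1,0)$ the solution is $Y=Z$, and the derivative in $Y$ is the identity. So (4.10) has an analytic solution on a connected neighborhood of that point in $\mathbb R^2\times T$. For $\hat\omega=0$ and $\sigma\ne0$ it is the rescaled central path.

Put $y_i=x_i(Y)$, the mean of the eigenvalues of $Y$ near $z_i$. By Corollary 4.1, the relations
$$Y=\sum_iy_iP_i(Y),\qquad \sum_{j\ge1}\ell_j\sigma^{j-1}y^j\in T \tag{4.11}$$
hold on a nonempty open subset of that neighborhood. By analyticity they hold on all of it.

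For small $\varepsilon$, the matrix $Z$ also solves (4.10) at $(0,1+\varepsilon,\varepsilon z)$. By (1.1), the derivative in $Y$ there is the operator $\mathcal J_\varepsilon=\pi(\mathrm{id}+\varepsilon\mathcal O)$ on $\mathcal N$. Define a symmetric operator on $\mathcal R(Z)$ by
$$\Phi_\varepsilon=\Delta\mathcal J_\varepsilon^{-1}\pi .$$

We argue by induction on $j$. Let $j\ge2$ with $g_j\neq0$, and assume that $z^i\in T$ for all $i<j$ with $g_i\ne0$. For $\tau\in T$, choose
$$\hat t=1+\varepsilon,\qquad \hat\omega=\varepsilon z-\sum_{2\le i<j}g_i\sigma^{i-1}z^i+\sigma^{j-1}\tau\ \in T .$$
At $Y=Z$ the left side of (4.10) is $\sigma^{j-1}\pi(g_jZ^j+\tau)+O(\sigma^j)$. Hence the solution satisfies
$$Y=Z-\sigma^{j-1}\mathcal J_\varepsilon^{-1}\pi(g_jZ^j+\tau)+O(\sigma^j),\qquad y=z-\sigma^{j-1}\Phi_\varepsilon(g_jZ^j+\tau)+O(\sigma^j). \tag{4.12}$$
Insert this in the second relation of (4.11). By the induction hypothesis and Lemma 4.2, the terms $\ell_iz^i$ with $i<j$ lie in $T$. The coefficient of $\sigma^{j-1}$ gives
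$$\ell_jZ^j-\Phi_\varepsilon(g_jZ^j+\tau)\in T\qquad\text{for all }\tau\in T .$$
So $\Phi_\varepsilon$ preserves $T$. Being symmetric, it also preserves the orthogonal complement of $T$ in $\mathcal R(Z)$. The component $H$ of $Z^j$ in that complement therefore satisfies
$$\ell_jH=g_j\Phi_\varepsilon H\qquad\text{for all small }\varepsilon. \tag{4.13}$$

We claim that $\pi H\in\mathcal R(Z)$. Take the inner product of (4.13) with $H$ and differentiate at $\varepsilon=0$. This gives $\|\mathcal O[\pi H]\|_F^2=0$, so $\pi H$ is block diagonal.

Next take $\varepsilon=0$, and choose $\tau$ so that $g_jZ^j+\tau=g_jH$. Then (4.12) reads $Y=Z-\sigma^{j-1}g_j\pi H+O(\sigma^j)$. By the first relation of (4.11), no eigenvalue of $Z$ splits, so the diagonal blocks of $\pi H$ are scalar. This proves the claim.

Thus $\Phi_0H=\pi H$, and (4.13) becomes $\pi H=(\ell_j/g_j)H$. A projection has no eigenvalue in $(0,1)$, so $H=0$ by Lemma 4.2. Therefore $z^j\in T$. □

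**Theorem 4.4.** *Let $\alpha>0$. Suppose that the trace is constant on $\mathcal P$ and that $cI\in\mathcal P^0$. Suppose also that $\pi C$ has $s$ distinct eigenvalues, which is the case if its spectrum is simple. If $c=1/2$, assume in addition that these $s$ numbers have distinct absolute values. Then*
$$\dim V=e\ge\dim\pi\mathcal R(\pi C),$$
*and $V$ contains the central path of every spectral function.*

*Proof.* As $\pi I=0$, we have $X(0)=cI$. By Proposition 4.3 and a Vandermonde determinant, $T+\mathbb R(1,\dots,1)=\mathbb R^s$. Since $\pi\sum P_i=0$, this gives $\mathcal W_t\supset\pi\mathcal R(X(t))$ for all $t$. So $\dim V=e$, and Proposition 4.1 applies.

Finally, $\mathcal R(X(t))=\mathcal R((X(t)-cI)/t)$, and $(X(t)-cI)/t\to Z/g'(c)$ as $t\to0$. The inequality follows from the lower semicontinuity of rank. □

**Corollary 4.2.** *Let $\alpha>0$.*

i. *In Example 2 with $k\neq n/2$, for every nonscalar $C$, the variety $V$ is the complexification of $\{X\in\mathcal R(C):\mathrm{Tr}X=k\}$.*

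ii. *In Example 3 with $k\ne n/2$, suppose that the off-diagonal part of $C$ has simple spectrum and that its nonzero entries form a connected graph. Then $\dim V=n-1$, and the conclusions of Propositions 4.1 and 4.2 hold.*

iii. *In Example 4, for every $C\neq0$, the variety $V$ is the complexification of $\frac12I+\mathrm{span}\{C,C^3,C^5,\dots\}$.*

*Proof.* In i, the matrix $g(X(t))+tC$ is scalar. So for $t\ne0$ the matrices $X(t)$ and $C$ have the same eigenprojections. Theorem 4.4 gives $\dim V=s-1$, which is the dimension of the stated affine space.

In ii, the kernel of $\pi$ consists of the diagonal matrices. By connectedness, a diagonal matrix that commutes with $\pi C$ is scalar. So $\dim\pi\mathcal R(\pi C)=n-1=d$, and Theorem 4.4 applies.

In iii, $g(X(t))=-tC$, and $g^{-1}-\frac12$ is odd. So the path lies in the stated space. By Proposition 4.3, $\mathcal W_t$ contains all odd powers of $C$, and Theorem 4.1 gives equality. □

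**Remark 4.1.** Take $\alpha=0$ in Example 4. Then $u(t)$ is $-t$ times the vector of distinct eigenvalues of $C$. By Theorem 4.1, $\dim V$ is the dimension of the rational span of these eigenvalues. So for $n\ge2$ the exceptional objectives are dense, and the countable union in Theorem 4.3 is needed. For $C=\mathrm{diag}(1,j)$ with $j\geq2$ an integer, $V$ is a curve of degree at least $j$, and infinitely many lattices $\Lambda$ occur.

### 4.7. The path is not semi-analytic at its limit

**Proposition 4.4.** *Let $\alpha\ge0$. There is no analytic map $\sigma\mapsto(\mu(\sigma),Y(\sigma))$ near $\sigma=0$ such that $\mu(0)=0$ and, for $\sigma>0$,*
$$\mu(\sigma)>0\qquad\text{and}\qquad Y(\sigma)=X\big(1/(2\mu(\sigma))\big).$$

*Proof.* Suppose that such a map exists, and write $Y=\sum y_i(\sigma)P_i(\sigma)$ by Rellich's theorem. For $\sigma>0$, the function $\ell(y_i)$ is $q_i\ln\sigma$ plus a function analytic at $0$. Here $q_i>0$ if $y_i(0)=0$, $q_i<0$ if $y_i(0)=1$, and $q_i=0$ otherwise.

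All other terms of (2.1) are meromorphic at $0$, and $\ln\sigma$ is not. Hence $\pi\sum q_iP_i(\sigma)=0$. Let $\sigma\to0$ and take $\bar X\in\mathcal P^0$. Then
$$0=\sum_iq_iP_i(0)\bullet(\bar X-Y(0))=\sum_{q_i>0}q_iP_i(0)\bullet\bar X+\sum_{q_i<0}|q_i|\,P_i(0)\bullet(I-\bar X).$$
So every $q_i$ is zero, and $Y(0)\in\mathcal P^0$. But then $t\,\pi C=-\pi g(Y)$ stays bounded as $t\to\infty$, contrary to assumption 3. □

**Remark 4.2.** The proof of [13, Theorem 4.2] obtains exactly such a map from the curve selection lemma. So, under our assumptions, the set used there is not semi-analytic at the point where the lemma is applied. The convergence can be recovered from Lemma 1.2, in the manner of Graña Drummond and Peterzil [7]. Every coordinate of the primal-dual path is definable, so it converges as soon as it is bounded.

## 5. The proximal point sequence

Let $\alpha=1/2$, and let $D_B$ be the Bregman distance of $B$. The algorithm of [13] starts at a point with $\pi\nabla B(X^{(0)})=0$, and for parameters $\eta_\nu>0$ it sets
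$$X^{(\nu+1)}=\arg\min\{C\bullet X+\eta_\nu D_B(X,X^{(\nu)}):X\in\mathcal P^0\}.$$
Summing the optimality conditions gives, as in [13] and [6],
$$X^{(\nu)}=X(t_\nu),\qquad t_\nu=\tfrac12\sum_{j<\nu}\eta_j^{-1}\qquad(\nu\ge1).$$

**Theorem 5.1.**

i. *There is a number $c(n,D)$ such that a polynomial of degree at most $D$ that vanishes at more than $c(n,D)$ of the iterates $X^{(\nu)}$, $\nu\ge1$, vanishes on $V$.*

ii. *If $\mathcal A$, $b$, $C$ and the $\eta_\nu$ are algebraic, then at most one of these iterates has all its entries algebraic. Such an iterate minimizes $E$ on $\mathcal P$.*

*Proof.* For a polynomial $q$, the zero set of the analytic function $q(X(t))$ is either $\mathbb R$ or discrete. These sets form a definable family when $n$ and the degree are fixed. So i follows from Lemma 1.2.

For ii, suppose that $t$ and $X=X(t)$ are algebraic. Then the eigenvalues and eigenprojections of $X$ are algebraic. For each $H\in\mathcal N$ with algebraic entries, (2.1) gives
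$$\sum_i(H\bullet P_i)\ln\frac{x_i}{1-x_i}=-H\bullet\big(tC+\tfrac12\rho(X)\big).$$
The right side is algebraic, so the left side is zero by Lemma 1.3. Such matrices $H$ span $\mathcal N$, and therefore $\pi\ell(X)=0$. By Lemma 2.1 this determines $X$, and it is the optimality condition for minimizing $E$. Since $t\mapsto X(t)$ is injective, at most one iterate has this property. □

## 6. Concluding remarks

Sturmfels *et al.* [17] compare the logarithmic and entropic paths as two algebraic curves. The sum of the two functions behaves differently. For a generic objective, the central path of $B$ satisfies only the polynomial equations shared by the paths of all spectral functions. Near a general point of the path, these equations say that the objective is stationary among feasible matrices with the same spectrum.

Three questions remain open. We have not described the exceptional objectives of Theorem 4.3 for an arbitrary feasible set. Theorem 4.4 does not cover a multiple eigenvalue of $\pi C$ that splits along the path, although Theorems 4.1 and 4.2 still apply in that case. Finally, we do not know whether $\dim V=1$ forces the path of $B$ to be a line segment. For the original source of the constraint set in Example 2, see Overton and Womersley [16].
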